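# How Much Can a Non-Monotonic Clipping Weight Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD multiplies each per-sample gradient by a weight that depends on its norm, and this weight biases the update. DP-PSAC (Xia et al. 2023) advocates a non-monotonic weight, but its analysis compares only upper bounds. We determine how much bias non-monotonicity can remove at a fixed sensitivity when the gradient law has an analytic tail, as Gaussian, Student and Pareto laws do. If ordinary clipping has worst-case bias $\beta_0$, no monotone weight does better, while the best nonnegative weight has bias $\beta_0^{\gamma+o(1)}$. The exponent $\gamma>1$ is explicit, and equals $\pi/2$ for tails that are analytic in a half-plane. It is attained by adding a vanishingly small oscillation to the clipping weight. For power-law tails, each crossing of the level 1 gains exactly one logarithmic factor. For tail index $a\in(1,2)$, DP-PSAC attains the one-crossing optimum exactly when $r=4\cos^2\frac{\pi}{a+1}$.

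## 1 Introduction

Private training limits the influence of each example before adding noise. DP-SGD (Abadi et al. 2016) and its normalized variants all iterate

$$x_{j+1}=x_j-\frac hB\Big(\sum_{i\in B_j}w(\|g_{j,i}\|)\,g_{j,i}+\mathcal N(0,C^2\sigma^2I)\Big),\qquad s\,w(s)\le C. \tag{1}$$

The noise depends on $w$ only through $C$. The shape of $w$ can therefore be chosen to reduce the bias, which further training does not remove.

Xia et al. (2023) proposed a weight that first rises and then falls. They bounded its non-vanishing term by $O(r^{-1/2})$, against $O(r^{-1})$ for a monotone competitor. Two issues remain:

- Comparing upper bounds does not show that a non-monotonic weight ever beats the best monotone one.
- If it does, neither the largest possible gain nor the shape attaining it is known.

Our starting point is that a weight above 1 on moderate gradients can repay the mass lost on large ones, provided that the former carry information about the latter. Our contributions are as follows.

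- We find the optimal bias exponent over all nonnegative weights. We give an explicit weight attaining it, called *chirped clipping*, and a matching lower bound.
- We show that improving the exponent of clipping takes $\Omega(\log(1/\beta_0))$ crossings of the level 1, and that this order suffices. For power-law tails we find the exact order of the bias for each fixed number of crossings.
- We compute the leading bias of DP-PSAC and the unique $r$ that cancels it.

## 2 Related work

Auto-S/NSGD (Bu et al. 2022; Yang et al. 2022) uses a monotone weight. DP-PSAC and its extension by Huang et al. (2024) use unimodal weights. These analyses give no lower bound over a class of weights.

The bias of ordinary clipping is well understood. Koloskova et al. (2023) give tight bounds under bounded variance. Nekrasova et al. (2026) show that the order $C^{1-a}$ is sharp under weak-$L^a$ noise, $1<a\le2$. This order also underlies the optimal private rates under moment assumptions (Asi, Liu and Tian 2024; Lowy 2026). Symmetry of the noise reduces the bias (Chen, Wu and Hong 2020; He 2025), and so can a data-driven threshold (Joseph and Kulesza 2026). We assume no symmetry and keep the threshold fixed.

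Cancelling bias by oscillation is the idea behind higher-order kernels (Bartlett 1963). Peng (2001) corrects a truncated mean by fitting a tail index, whereas our weight fits nothing. Our upper bound uses the quenching-function method of Carleman and Goluzin–Krylov (see Aizenberg 1993). The closest analytic work is that of Brown and Grabovsky (2024), who find sharp exponents for extrapolating completely monotone functions from noisy values. Our problem differs in that the extrapolation kernel must keep the weight nonnegative and bounded by $C/s$. We know of no earlier separation between monotone and non-monotonic clipping weights.

## 3 Preliminary

### Notations and Definitions

We minimize $f(x)=\mathbb E f(x,\xi)$. A per-sample gradient is denoted by $g\in\mathbb R^d$, and $\mathbb Eg=\nabla f(x)$.

**Definition 1.** A *weight of sensitivity $C$* is a Borel function $w:[0,\infty)\to[0,\infty)$ with $w(1)=1$ and $sw(s)\le C$. It has *at most $k$ crossings* if there are $1<s_1<\dots<s_l\le C$, with $l\le k$, such that $(1-w(s))\prod_i(s-s_i)\ge0$ for all $s\ge1$.

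The condition $w(1)=1$ fixes the constant factor that the learning rate absorbs. Monotone weights have no crossing, and unimodal weights have at most one.

Tails are measured by a *gauge* $H$. This is a $C^1$ bijection $[1,\infty)\to[0,\infty)$ with $0<sH'(s)\le K_H(1+H(s))$, extended by zero to $[0,1]$. Examples are $(a-1)\log s$ with $a>1$, and $b(s^2-1)$ with $b>0$. We write $s(t)=H^{-1}(t)$ and

$$L=H(C).$$

Integrating the bound on $H'$ gives

$$H(s)\ge1,\quad H(s')\ge(1+\eta)H(s)\quad\Longrightarrow\quad s'/s\ge(1+\eta/2)^{1/K_H}. \tag{2}$$

Asymptotics are for $C\to\infty$. The positive constants $c$ and $K$ in our bias bounds never depend on $C$ or $d$.

### Assumptions

Fix $0<\phi\le\pi/2$ and let $S=\{t\in\mathbb C:|\arg t|\le\phi\}\cup\{0\}$.

**Assumption 1 (Tail bound).** For $t\ge0$, $\ \mathbb E[\|g\|\mathbf 1\{H(\|g\|)>t\}]\le e^{-t}$.

**Assumption 2 (Analytic tail).** For $t\ge0$, $\ \mathbb E[g\mathbf 1\{H(\|g\|)>t\}]=\int_t^\infty p(u)\,du$, where $p:S\to\mathbb C^d$ is continuous, is holomorphic in the interior, and satisfies $\|p(t)\|\le e^{-\operatorname{Re}t}$.

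Let $\mathcal G$ be the convex set of laws satisfying both assumptions. Section 6 gives examples. The *bias* of a weight is

$$\beta(w)=\sup_{\mathcal G}\big\|\mathbb E[(1-w(\|g\|))g]\big\|.$$

### Review: Clipping and DP-PSAC

Ordinary clipping is $w_0(s)=\min(1,C/s)$, and $\beta(w_0)\le e^{-L}$. DP-PSAC uses

$$W_r(u)=1\Big/\Big(u+\frac r{u+r}\Big),\qquad 0<r<1.$$

Running it on the loss $f/C$ amounts to using $w_{r,C}(s)=W_r(s/C)/W_r(1/C)$. For $C\ge1/(1-r)$, this is a unimodal weight of sensitivity $C$.

## 4 Motivation

### A Tail Bound Alone Leaves Nothing to Gain

Take $s'$ with $H(s')=(1+\eta)L$. Put mass $e^{-H(s')}/s'$ at one vector of norm $s'$, and the remaining mass at zero. This law satisfies Assumption 1. By (2), every weight has bias at least $ce^{-(1+\eta)L}$ on it. So some regularity of the tail is necessary for any shape to improve the exponent.

### Overshooting Repays the Clipped Mass

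Put $v(t)=1-w(s(t))$. Under Assumption 2, the tail contributes $\int_0^\infty vp$ to the bias. A monotone weight has $v\ge0$, so nothing cancels when $p=e^{-t}$.

If $v$ changes sign, then $\int vp$ becomes the error of a linear prediction of $p$ beyond $L$ from its values below $L$. Analyticity makes such a prediction possible, and nonnegativity of $w$ limits its accuracy.

## 5 Chirped Clipping Training

Set $\kappa=2\phi/\pi$ and $J=\int_0^{\pi/2}\cos^\kappa u\,du$. The optimal exponent will be

$$\gamma=\frac{\pi}{2J}=\sqrt\pi\,\frac{\Gamma(1+\phi/\pi)}{\Gamma(\frac12+\phi/\pi)}.$$

It increases from $1$ as $\phi\to0$ to $\pi/2$ at $\phi=\pi/2$. Define $\Phi$ on $[1,\infty)$ and $\Theta$ on $(0,1]$ by

$$\Phi(\sec^\kappa x)=\frac1J\Big(x-\sec^\kappa x\int_0^x\cos^\kappa u\,du\Big),\qquad 0\le x<\tfrac\pi2,$$

$$\Theta(\operatorname{sech}^\kappa y)=\frac1J\Big(y-\operatorname{sech}^\kappa y\int_0^y\cosh^\kappa u\,du\Big),\qquad y\ge0.$$

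For $\phi=\pi/2$ these are $\Phi(\tau)=\arccos\frac1\tau-\sqrt{\tau^2-1}$ and $\Theta(t)=\operatorname{arcosh}\frac1t-\sqrt{1-t^2}$, the Debye exponents of Bessel functions of imaginary order.

Fix $\eta\in(0,\frac14)$. Let $m=L/(1+\eta)$, $\ Q(t)=e^{-\eta m/t}/(1+t)$ and $v_0(t)=(1-C/s(t))_+$. Define the *ripple*

$$\rho(mt)=\frac{\sin(m\Theta(t))}{\pi}\int_{1+\eta}^\infty v_0(m\tau)\,\frac{Q(t)}{Q(\tau)}\,\frac{e^{m\Phi(\tau)}}{\tau-t}\,d\tau,\qquad \frac\eta2\le t\le1, \tag{3}$$

with $\rho=0$ elsewhere.

> **Algorithm 1 (Chirped clipping).**
> 1. Before seeing any data, form $w^\star(s)=\min(1,C/s)+\rho(H(s))$.
> 2. Split the $N$ samples into $T$ disjoint batches of size $B$.
> 3. Run (1) with $w=w^\star$, using each batch once.

### Privacy Guarantee of Chirped Clipping

**Theorem 1.** For large $C$, $w^\star$ is a weight of sensitivity $C$. Algorithm 1 is $(\epsilon,\delta)$-DP under replacement of one sample if $\epsilon<1$ and $\sigma=3\sqrt{\log(1.25/\delta)}/\epsilon$.

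Privacy does not depend on Assumptions 1 and 2. Any accountant that uses only the per-sample norm bound applies unchanged.

### Bias Guarantee of Chirped Clipping

**Theorem 2 (Optimal exponent).**

(a) For large $C$, the weight $w^\star$ has $O(L)$ crossings, satisfies $\sup|w^\star-w_0|\le e^{-cL}$, and has
$$\beta(w^\star)\le e^{-(\gamma-3\eta)L}.$$

(b) Uniformly over all weights of sensitivity $C$, $\ \beta(w)\ge e^{-(\gamma+o(1))L}$.

Hence $\inf_w\beta(w)=\beta(w_0)^{\gamma+o(1)}$.

**Remark 1.** Part (b) holds for every per-sample map $\psi$ with $\|\psi\|\le C$, $\psi(0)=0$ and $\langle\psi(g),g\rangle\ge0$, including coordinate-wise rules. For weights and $\phi=\pi/2$, it holds already on the tails $p(t)=e^{-ut}$, $u\ge1$. In the power-law gauge, these are exact Pareto tails of unknown index at least $a$.

The oscillation in $w^\star$ is necessary.

**Theorem 3 (Few crossings).** A weight with at most $k$ crossings satisfies

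$$\beta(w)\ge\int_L^\infty\Big(1-\frac C{s(t)}\Big)\Big(\frac{t-L}{t+L}\Big)^ke^{-t}\,dt. \tag{4}$$

Ordinary clipping attains (4) for $k=0$, so it is exactly optimal among monotone weights. If $k=o(L)$, then $\beta(w)\ge e^{-(1+o(1))L}$. For $H=(a-1)\log s$ and fixed $k$, the least bias with at most $k$ crossings is of exact order $C^{1-a}(\log C)^{-k}$.

**Theorem 4 (DP-PSAC).** Let $H=(a-1)\log s$ with $1<a<2$. Fix $r=4\cos^2\theta$ with $\pi/3<\theta<\pi/2$. Then

$$\beta(w_{r,C})=C^{1-a}\left(\frac{\pi(a-1)\,|\sin((a+1)\theta)|}{r^{a/2}\,|\sin\pi a|\,\sin\theta}+O\Big(\frac1{\log C}\Big)\right).$$

The leading term vanishes exactly when $r=4\cos^2\frac\pi{a+1}$. For this $r$, DP-PSAC beats every monotone weight by a factor of order $\log C$, and is optimal up to a constant among unimodal weights.

| Weights | Crossings | Least worst-case bias |
|---|---|---|
| Monotone (attained by clipping) | $0$ | $C^{1-a}/a$ |
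| Unimodal (attained in order by tuned DP-PSAC if $a<2$) | $1$ | $\asymp C^{1-a}/\log C$ |
| Fixed number of crossings | $k$ | $\asymp C^{1-a}/(\log C)^k$ |
| All nonnegative (approached by chirped clipping) | order $\log C$ | $C^{-\frac\pi2(a-1)+o(1)}$ |

*Table 1: Results for power-law tails of index at least $a$, with $\phi=\pi/2$.*

**Remark 2.** If Assumption 2 fails, $w^\star$ may be worse than clipping. One can hedge against this. For each $\nu\in(0,1)$ there is a weight with bias at most $e^{-(\nu+(1-\nu)\gamma-o(1))L}$ on $\mathcal G$, and $O(e^{-\nu L})$ under Assumption 1 alone.

### Convergence Guarantee of Chirped Clipping

**Theorem 5.** Let $f$ be $\Lambda$-smooth and bounded below, with gradient law in $\mathcal G$ at every $x$. Run (1) with any weight $w$, fresh i.i.d. batches and $h\le1/\Lambda$. With $V=\sup_{\mathcal G}\mathbb E\|w(\|g\|)g\|^2$,

$$\frac1T\sum_{j<T}\mathbb E\|\nabla f(x_j)\|^2\le\frac{2(f(x_0)-\inf f)}{hT}+h\Lambda\Big(\frac VB+\frac{dC^2\sigma^2}{B^2}\Big)+\beta(w)^2 .$$

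Conversely, for every $w$ and every $0<\beta'<\beta(w)$, some law in $\mathcal G$ has $\mathbb E[w(\|g\|)g]=0$ and $\|\mathbb Eg\|\ge\beta'/(3+\beta')$.

Thus the weighted dynamics can have zero drift where the true gradient is of order $\min(1,\beta(w))$, whatever the learning rate.

**Corollary 1.** Let $H=(a-1)\log s$ with $a>2$, and let $\phi=\pi/2$. On a compact convex set, suppose that $f$ is $C^2$, that $\mu I\preceq\nabla^2f\preceq\Lambda I$, and that the gradient laws lie in $\mathcal G$. Put $\lambda=\sqrt{d\log(1.25/\delta)}/(N\epsilon)$. For every $\varepsilon'>0$ and small $\lambda$, Algorithm 1 with projection and suitable parameters satisfies

$$\mathbb E\|x_T-x^*\|=\tilde O\Big(N^{-1/2}+\lambda^{\frac{\pi(a-1)}{\pi(a-1)+2}-\varepsilon'}\Big).$$

The constants depend on $a,\mu,\Lambda,\varepsilon'$ and the diameter of the set.

Under a moment assumption alone, the optimal exponent of $\lambda$ is $1-1/a$ (Asi, Liu and Tian 2024). By Theorem 3, balancing bias against noise for any monotone weight gives no better exponent on $\mathcal G$. At $a=3$, the exponent improves from $2/3$ to $\pi/(\pi+1)\approx0.76$.

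## 6 Examples

If $g$ has density $\varphi$, polar coordinates give

$$p(H(s))=\frac{s^d}{H'(s)}\int_{\mathbb S^{d-1}}\omega\,\varphi(s\omega)\,d\omega .$$

In the first two examples, dividing $g$ by a large constant, which may depend on $d$, absorbs the prefactors. The same estimates give Assumption 1.

**Student laws.** With $\alpha\ge a$ degrees of freedom and any location and scale, $s^{d+\alpha}\varphi(s\omega)$ is holomorphic and bounded for large complex $s$. So the assumptions hold with $H=(a-1)\log s$ and $\phi=\pi/2$.

**Gaussian mixtures.** For a finite mixture with covariances $0\prec\Sigma_i\preceq\varsigma^2I$, and $\operatorname{Re}(s^2)\ge0$, we have $|\varphi(s\omega)|\le K\exp(-\operatorname{Re}(s^2)/2\varsigma^2+K|s|)$. So the assumptions hold for every $\phi<\pi/2$, with a quadratic gauge of any coefficient below $1/2\varsigma^2$ in the original units. The bias guarantee improves from $e^{-(1-o(1))C^2/2\varsigma^2}$ to $e^{-(\pi/2-o(1))C^2/2\varsigma^2}$.

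**Pareto multipliers.** Let $g=RU$, where $\Pr[R>x\mid U,\alpha]=x^{-\alpha}$ for $x\ge1$, and $\alpha\ge a$ may be random. For $H=(a-1)\log s$,

$$p(t)=\tfrac1{a-1}\,\mathbb E\big[\alpha U\|U\|^{\alpha-1}e^{-(\alpha-1)t/(a-1)}\big].$$

The assumptions hold with $\phi=\pi/2$ once $\|U\|$ is bounded by a small constant depending only on $a$. This example is dimension-free.

## 7 Conclusion

Non-monotonic weights provably reduce clipping bias for analytic tails. For power laws, the single overshoot of DP-PSAC is worth one logarithm. In general, many small overshoots raise the bias to the power $\gamma\le\pi/2$, and no nonnegative weight improves this exponent.

These results are asymptotic in $C$, concern population gradient laws, and use a known gauge. The lower bounds cover per-sample rules, not all private algorithms. We have run no experiments, and the gain at practical thresholds remains to be measured.

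## Appendix A: Prerequisite Lemmas

Let $\mathcal A$ be the set of scalar functions $p$ that are continuous on $S$, holomorphic inside, real on $[0,\infty)$, and satisfy $|p(t)|\le e^{-\operatorname{Re}t}$.

**Lemma 1.** With $v(t)=1-w(s(t))$,

$$0\le\beta(w)-\sup_{p\in\mathcal A}\int_0^\infty vp\,dt\le\sup_{s\le1}s|1-w(s)|.$$

*Proof.* For the right inequality, split the expectation at $\|g\|=1$. The projection of the vector function $p$ on any real unit vector lies in $\mathcal A$.

For the left inequality, take $p\in\mathcal A$. Draw $t$ from the sub-probability density $|p(t)|/s(t)$ and set $g=\operatorname{sign}(p(t))\,s(t)e_1$. With the remaining probability set $g=0$. This law lies in $\mathcal G$ and has bias $e_1\int vp$. ∎

On the strip $0\le\operatorname{Re}\zeta\le\pi/2$ we have $\operatorname{Re}\cos\zeta\ge0$. Using principal powers, define

$$X(\zeta)=\cos^{-\kappa}\zeta,\qquad Z(\zeta)=\frac1J\int_0^\zeta\cos^\kappa u\,du.$$

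The cosine maps the open strip conformally onto the right half-plane minus $[1,\infty)$. Hence $X$ maps it conformally onto $\Omega=\operatorname{int}S\setminus(0,1]$, preserving the sign of the imaginary part. Extend $\Phi$ to $\Omega$ by

$$\Phi(X(\zeta))=\zeta/J-X(\zeta)Z(\zeta).$$

**Lemma 2.**

1. On the upper and lower sides of $(0,1]$, $\Phi=i\Theta$ and $\Phi=-i\Theta$ respectively. The function $\Theta$ is decreasing, and $\Theta(1)=0$.
2. On the two boundary rays of $S$, $\operatorname{Re}\Phi(t)=\gamma-\operatorname{Re}t$.
3. $\operatorname{Re}(\Phi(t)+t)$ is bounded on $\Omega$.
4. $\Phi(\tau)\le-c(\tau-1)$ for $\tau\ge1+\eta$.
5. $\operatorname{Re}Z\ge0$ on the strip. If $\operatorname{Re}\zeta=\pi/2$ and $t\in S$, then $\operatorname{Re}(tZ(\zeta))\ge\operatorname{Re}t$.

*Proof.* Since $XZ'=1/J$, we have $\Phi'(X(\zeta))=-Z(\zeta)$. Taking $\zeta=\pm iy$ gives item 1. Taking $\zeta$ real shows that $\Phi$ is concave and strictly decreasing on $[1,\infty)$, with $\Phi(1)=0$. This gives item 4.

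For $\zeta=\pi/2+iy$ with $y>0$,

$$X=e^{i\phi}\sinh^{-\kappa}y,\qquad Z=1+\frac{ie^{-i\phi}}J\int_0^y\sinh^\kappa u\,du .$$

The case $y<0$ follows by conjugation. Thus $X(Z-1)$ is purely imaginary, which gives item 2. Also $|\arg(Z-1)|=\pi/2-\phi$, which gives the second claim of item 5. The first claim holds because $\operatorname{Re}Z=0$ on the imaginary axis and $\operatorname{Re}Z'\ge0$.

For item 3, write

$$\Phi(X)+X=\frac\zeta J+\frac{1}{J\cos^{\kappa}\zeta}\int_\zeta^{\pi/2}\cos^\kappa u\,du .$$

Integrate vertically to the real axis and then along it. Since $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$, we have $|\cos u|\le|\cos\zeta|$ on this path. Moreover $|\cos u|\asymp e^{|\operatorname{Im}u|}$ for $|\operatorname{Im}u|\ge1$. So the last term is bounded. ∎

**Lemma 3.** Let $v_0$ be any Borel function that vanishes on $[0,L)$ and has $|v_0|\le1$. Define $\rho$ by (3). For large $L$,

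$$\sup|\rho|\le e^{-cL},\qquad \sup_{p\in\mathcal A}\Big|\int_0^\infty(v_0-\rho)p\Big|\le e^{-(\gamma-\eta)m}.$$

*Proof.* By Lemma 2(4), for large $m$,

$$\int_{1+\eta}^\infty(1+\tau)e^{m\Phi(\tau)}\,d\tau\le e^{-cm}. \tag{5}$$

In (3) we have $Q(t)/Q(\tau)\le1+\tau$ and $\tau-t\ge\eta$. The first claim follows.

For $p\in\mathcal A$, put $F(t)=p(mt)e^{-m\Phi(t)}Q(t)$. On $S$ we have $|Q(t)|\le1/|1+t|$. By Lemma 2(3), $|F(t)|=O_m(1/|1+t|)$ on $\Omega$. We may therefore apply Cauchy's formula on $\Omega$ at a point $\tau\ge1+\eta$, since small arcs around $0$ and large arcs contribute nothing in the limit.

On the rays, Lemma 2(2) gives $|F(t)|\le e^{-\gamma m}/|1+t|$. There also $|t-\tau|\ge\sin\phi\cdot\max(1,|t|)$. So the rays contribute $O(e^{-\gamma m})$.

The upper side of the slit is traversed from $0$ to $1$ and the lower side from $1$ to $0$. By Lemma 2(1), together they contribute

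$$\frac1\pi\int_0^1\frac{p(mt)Q(t)\sin(m\Theta(t))}{\tau-t}\,dt .$$

On $(0,\eta/2]$ we have $Q\le e^{-2m}\le e^{-\gamma m}$. Thus, uniformly in $p$ and $\tau$,

$$p(m\tau)=\frac{e^{m\Phi(\tau)}}{Q(\tau)}\left[\frac1\pi\int_{\eta/2}^1\frac{p(mt)Q(t)\sin(m\Theta(t))}{\tau-t}\,dt+O(e^{-\gamma m})\right].$$

Multiply by $m\,v_0(m\tau)$ and integrate over $\tau\ge1+\eta$. The left side becomes $\int v_0p$. By Fubini's theorem, the main term becomes $\int\rho p$. Since $1/Q(\tau)\le(1+\tau)e^{\eta m}$, (5) bounds the error by $Kme^{-cm}e^{-(\gamma-\eta)m}$. This proves the second claim. ∎

**Lemma 4.** For fixed $\eta\in(0,\frac14)$ and large $n$, there is a function $G$ with $e^{-(\gamma+3\eta)n}G\in\mathcal A$ and

$$\int_{|t-n|\le\eta n}G^2\,dt\ge cn^{-1/2},\qquad\int_0^{(1-\eta)n}G^2\,dt\le Kn^{-3/2}.$$

*Proof.* For $t\in S$ define

$$G(t)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\pi/2}\exp\Big(-tZ(\zeta)+\frac{n\zeta}J+\eta n\zeta^2\Big)Z'(\zeta)\,d\zeta .$$

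By Lemma 2(5), the integrand at $\zeta=\pi/2+iy$ has modulus at most

$$e^{-\operatorname{Re}t}\,e^{(\gamma+\eta\pi^2/4)n}\,e^{-\eta ny^2}\,|\sinh y|^\kappa/J.$$

Since $\pi^2/4<3$, this gives the required bound, together with continuity and holomorphy.

For real $t\ge0$, the inequality $\operatorname{Re}Z\ge0$ and the Gaussian factor let us move the contour to $\zeta=iy$. There $Z=i\omega$, where $\omega=J^{-1}\int_0^y\cosh^\kappa u\,du$. Hence

$$G(t)=\frac1{2\pi}\int_{\mathbb R}e^{-i(t-n)\omega}A(\omega)\,d\omega,\qquad A(\omega)=\exp\big(in(y/J-\omega)-\eta ny^2\big).$$

This formula extends $G$ to the real line. The extension is real because $A(-\omega)=\overline{A(\omega)}$.

From $dy/d\omega=J\operatorname{sech}^\kappa y$ we obtain $|A'(\omega)|\le Kn|y|e^{-\eta ny^2}$. Plancherel's theorem gives

$$\int_{\mathbb R}G^2=\frac1{2\pi}\int|A|^2\ge cn^{-1/2},\qquad\int_{\mathbb R}(t-n)^2G^2=\frac1{2\pi}\int|A'|^2\le Kn^{1/2}.$$

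By Chebyshev's inequality, the integral of $G^2$ over $|t-n|>\eta n$ is $O(n^{-3/2})$. Both estimates follow. ∎

## Appendix B: Detailed Proofs for Results in the Main Paper

### The proof of Theorem 1

Lemma 3 gives $|\rho|\le e^{-cL}$. Where $\rho(H(s))\ne0$, we have $1<s\le s(m)$ and $w_0(s)=1$. By (2), $C/s(m)\ge1+c$. So for large $C$ we have $w^\star\ge0$, $w^\star(1)=1$ and $sw^\star(s)\le C$.

Replacing one sample changes one batch sum by at most $2C$. For $\epsilon<1$, Gaussian noise with standard deviation above $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-DP (Dwork and Roth 2014, Theorem A.1). Our $\sigma$ meets this condition. Later steps use that sample only through the released sum. ∎

### The proof of Theorem 2 and Remarks 1 and 2

**Part (a).** We have $1-w^\star(s(t))=v_0(t)-\rho(t)$, and $w^\star=1$ on $[0,1]$. Lemmas 1 and 3 give

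$$\beta(w^\star)\le e^{-(\gamma-\eta)L/(1+\eta)}\le e^{-(\gamma-3\eta)L}.$$

The ripple has the sign of $\sin(m\Theta)$, and $\Theta$ is monotone. So there are at most $m\Theta(\eta/2)/\pi+2$ crossings.

**Part (b).** Fix $\eta\in(0,\frac14)$ and put $t_0=(1+\eta)L$. Define $n$ by $2(1-\eta)n=(1+2\eta)L$. With $G$ from Lemma 4, let

$$p(t)=M\,(1-e^{1-t/t_0})\,G(t/2)^2,\qquad M=\tfrac14e^{-2(\gamma+3\eta)n}.$$

On $S$ we have $|1-e^{1-t/t_0}|\le1+e<4$, so $p\in\mathcal A$.

On $[0,t_0]$ we have $p\le0$. Also $v\le1$, because $w\ge0$. Since $t_0/2<(1-\eta)n$,

$$\int_0^{t_0}vp\ge-\int_0^{t_0}|p|\ge-KMn^{-3/2}.$$

On $[t_0,\infty)$ we have $p\ge0$, and (2) gives $v\ge1-C/s(t)\ge c$. In the window $|t/2-n|\le\eta n$ we have $t\ge(1+2\eta)L$, so $1-e^{1-t/t_0}\ge c$. Therefore

$$\int_{t_0}^\infty vp\ge cMn^{-1/2}.$$

By Lemma 1, for large $L$ and every weight $w$,

$$\beta(w)\ge cL^{-1/2}\exp\Big(-\frac{(\gamma+3\eta)(1+2\eta)}{1-\eta}\,L\Big).$$

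As $\eta$ is arbitrary, (b) follows. The last assertion of the theorem uses $\beta(w_0)=e^{-(1+o(1))L}$, which follows from Theorem 3.

**Remark 1.** Use the law built from $p$ in Lemma 1. Replace $w(s(t))$ by $\langle\psi(g),g\rangle/\|g\|^2$ at $g=\operatorname{sign}(p(t))s(t)e_1$. This quantity lies in $[0,C/s(t)]$, which is all that the proof used.

If $\phi=\pi/2$, then $Z=\cosh y\ge1$ on the contour defining $G$. So $p$ is a signed mixture of the functions $e^{-ut}$, $u\ge1$, of total variation at most 1. Hence $\sup_{u\ge1}|\int ve^{-ut}\,dt|\ge\int vp$.

**Remark 2.** Put $t'=(1-\nu)t$. If $p\in\mathcal A$, then $p(t)e^{\nu t}$ belongs to $\mathcal A$ as a function of $t'$. Apply Lemma 3 in the variable $t'$, at level $(1-\nu)L$, to $v_0(t)e^{-\nu(t-L)}$. Call the resulting ripple $\tilde\rho$, and set $\rho(t)=e^{\nu(t-L)}\tilde\rho(t')$.

As in Theorem 1, $w_0+\rho\circ H$ is a weight. Its bias on $\mathcal G$ is at most $Ke^{-\nu L-(\gamma-3\eta)(1-\nu)L}$. Under Assumption 1 alone, the ripple adds at most

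$$e^{-\nu L}\,\mathbb E\big[\|g\|e^{\nu H(\|g\|)}\mathbf 1\{\|g\|>1\}\big]\le\frac{e^{-\nu L}}{1-\nu}$$

to the bias of clipping. ∎

### The proof of Theorem 3

Let $t_i=H(s_i)\in(0,L]$, and take

$$p(t)=e^{-t}\prod_i\frac{t-t_i}{t+t_i}.$$

Each factor of the product has modulus at most 1 for $\operatorname{Re}t\ge0$, so $p\in\mathcal A$. By Definition 1, $vp\ge0$ on $[0,\infty)$. For $t\ge L$, each factor is at least $(t-L)/(t+L)$, and $v\ge1-C/s(t)$. Lemma 1 now gives (4). For $w_0$, Lemma 1 and $|p|\le e^{-t}$ give equality with $k=0$.

Restricting (4) to $[(1+\eta)L,(1+\eta)L+1]$ and using (2) yields

$$\beta(w)\ge c\,(\eta/3)^ke^{-(1+\eta)L}.$$

This proves the claim for $k=o(L)$.

Now let $H=b\log s$ with $b=a-1$, so that $e^{-L}=C^{1-a}$. Restricting (4) to $[L+1,L+2]$ gives $\beta(w)\ge ce^{-L}L^{-k}$.

For the matching weight, let $k\ge1$ and fix a large constant $D$. Choose the polynomial $P$ of degree less than $k$ with

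$$\int_0^1P(u)u^je^{-u}\,du=\int_D^\infty\big(1-e^{-(u-D)/b}\big)u^je^{-u}\,du,\qquad0\le j<k.$$

The Gram matrix of this system is invertible and independent of $D$, and the right sides tend to zero as $D\to\infty$. So we can fix $D$ such that $|P|\le1$ on $[0,1]$ and $2e^{(1-D)/b}\le1$.

Add $P(H(s)-L+D)$ to $w_0(s)$ wherever $H(s)-L+D\in[0,1]$. For large $C$, the result is a weight of sensitivity $C$ with at most $k$ crossings. Its function $v$ is bounded by 1 and supported in $[L-D,\infty)$. By the choice of $P$, $ve^{-t}$ is orthogonal to all polynomials of degree less than $k$.

For $p\in\mathcal A$, the function $q=e^tp$ is bounded by 1 on $S$. Cauchy's estimate gives

$$|q^{(k)}(t)|\le k!\,(t\sin\phi)^{-k},\qquad t>0. \tag{6}$$

Subtracting the Taylor polynomial of $q$ at $L$ gives

$$\Big|\int vp\Big|\le KL^{-k}\int_{L-D}^\infty|t-L|^ke^{-t}\,dt=O(e^{-L}L^{-k}).$$

Lemma 1 completes the proof. ∎

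### The proof of Theorem 4

Put $b=a-1\in(0,1)$. We have

$$1-W_r(u)=\frac{u(u+r-1)}{u^2+ru+r}=O(\min(u,1)).$$

So $w_{r,C}(s)=W_r(s/C)+O(1/C)$ uniformly in $s$, and the error term in Lemma 1 is $O(1/C)$.

Let $\chi(u)=(1-W_r(e^{u/b}))e^{-u}$. Since $b<1$, we have $|\chi(u)|\le Ke^{-c|u|}$. With $q=e^tp$, the bounds $|q|\le1$ and (6) give $|q(L+u)-q(L)|\le K|u|/L$ for all $u>-L$. Therefore

$$\int vp=e^{-L}\int_{-L}^\infty\chi(u)q(L+u)\,du+O(1/C)=C^{-b}\Big(q(L)\int_{\mathbb R}\chi+O(1/L)\Big).$$

The choices $q\equiv\pm1$ are admissible, so $\beta(w_{r,C})=C^{-b}(|\int\chi|+O(1/L))$.

Substitute $e^{u/b}=\sqrt r\,x$, where $\sqrt r=2\cos\theta$. Then

$$\int_{\mathbb R}\chi=b\,r^{-a/2}\int_0^\infty\frac{2\cos\theta\;x^{1-b}+(4\cos^2\theta-1)\,x^{-b}}{x^2+2x\cos\theta+1}\,dx .$$

We use the classical integral

$$\int_0^\infty\frac{x^z\,dx}{x^2+2x\cos\theta+1}=\frac{\pi\sin z\theta}{\sin\pi z\,\sin\theta},\qquad0<|z|<1,$$

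and the identity

$$2\cos\theta\sin((1-b)\theta)+(4\cos^2\theta-1)\sin b\theta=\sin((2+b)\theta).$$

Together they give

$$\int_{\mathbb R}\chi=\frac{\pi b\,r^{-a/2}\sin((a+1)\theta)}{\sin\pi b\,\sin\theta}.$$

Since $(a+1)\theta\in(2\pi/3,3\pi/2)$, this vanishes only at $\theta=\pi/(a+1)$, which lies in $(\pi/3,\pi/2)$. The optimality claims follow from Theorem 3 with $k=0$ and $k=1$. ∎

### The proof of Theorem 5 and Corollary 1

Conditionally on $x_j$, the noisy gradient $\hat g_j$ has mean $\bar g_j$ with $\|\bar g_j-\nabla f(x_j)\|\le\beta(w)$. Its variance is at most $\Xi=V/B+dC^2\sigma^2/B^2$. Smoothness and $h\Lambda\le1$ give

$$\mathbb E_jf(x_{j+1})-f(x_j)\le-h\langle\nabla f(x_j),\bar g_j\rangle+\frac h2\|\bar g_j\|^2+\frac{\Lambda h^2}2\Xi\le-\frac h2\|\nabla f(x_j)\|^2+\frac h2\beta(w)^2+\frac{\Lambda h^2}2\Xi .$$

Summing over $j$ proves the upper bound.

For the converse, take a law in $\mathcal G$ whose bias vector $\Delta$ has $\|\Delta\|\ge\beta'$. Let $u=\mathbb E[w(\|g\|)g]$. Assumption 1 gives $\|\mathbb Eg\|\le2$, so $\|u\|\le2+\|\Delta\|$.

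If $u\ne0$, mix this law with an atom at $-u/\|u\|$, giving the atom probability $\|u\|/(1+\|u\|)$. The mixture lies in $\mathcal G$. Because $w(1)=1$, its weighted mean is zero. Its true mean is $\Delta/(1+\|u\|)$, whose norm is at least $\beta'/(3+\beta')$. If $u=0$, the original law already works.

For Corollary 1, take $h=1/\Lambda$, $\ T=\lceil(\Lambda/\mu)\log N\rceil$ and $B=\lfloor N/T\rfloor$. The exact projected gradient step fixes $x^*$ and contracts by the factor $1-\mu/\Lambda$. Hence

$$\mathbb E\|x_T-x^*\|\le\frac{\|x_0-x^*\|}N+\frac{\beta(w^\star)+\sqrt\Xi}\mu .$$

Since $w^\star\le2$ and $a>2$, Assumption 1 gives $V\le4\big(2+\frac1{a-2}\big)$. So $\sqrt\Xi=\tilde O(N^{-1/2}+C\lambda)$.

By Theorem 2, $\beta(w^\star)\le C^{-z}$ with $z=(\pi/2-3\eta)(a-1)$. Choosing $C=\lambda^{-1/(1+z)}$ and $\eta$ small gives the stated rate. ∎
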